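# The Price of Dropping Batch Alignment in Vertical Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In Vertical Federated Learning (VFL), the gradient of one example depends on embeddings from every party, so most systems make all parties work on the same batches. We determine what is lost when each party instead samples examples uniformly on its own. We study dimension-free nonconvex training with $N$ examples, a fixed number $K\ge2$ of parties with Poisson clocks, and instantaneous communication. Suppose the bottom models are Lipschitz and smooth, the top model has $K+1$ bounded derivatives, and the initial loss gap is bounded. At equal speeds, and for $N$ and $1/\epsilon$ above a constant, the optimal time to reach gradient norm $\epsilon$ without alignment is

$$\tilde\Theta\big(\sqrt N\,\epsilon^{-2}+N^{1-1/K}\epsilon^{-1-2/K}\big).$$

This exceeds the optimum with full control of sampling by the factor $\tilde\Theta(\max\{1,(N\epsilon^2)^{1-1/K}\})$. For $\epsilon\le N^{-1/2}$, alignment therefore saves at most logarithmic factors. The algorithm combines cached embeddings of different ages so that their staleness bias cancels. Higher-order smoothness is essential. If only the losses are assumed Lipschitz and smooth, the optimal time becomes $\tilde\Theta(N^{1-1/K}\epsilon^{-2})$. We also give the optimal rates for unequal speeds.

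## 1 Introduction

VFL lets organizations that hold different features of the same individuals train one model. Each party maps its features to an embedding, and an active party fuses the embeddings and returns gradients. Since embeddings can be fused only when they describe the same example, the parties must either agree on what to compute or tolerate old results.

Existing asynchronous systems take one of these two routes. BS-VFL (Wang et al., 2025), PubSub-VFL (Liu et al., 2025) and OrbiVFL (Anonymous, 2027) pipeline a common sequence of batches. OrbiVFL identifies ID alignment as a source of waiting between parties, and its channels and staleness counters are built to preserve alignment at lower cost. VAFL (Chen et al., 2020) lets each party pick its own examples and fills in the missing embeddings from a cache.

The second route decouples the parties' workloads, but it faces two obstacles. (i) If $K$ parties sample independently, each needs about $N^{1-1/K}$ draws before one example has been seen by all of them. An optimal aligned method spends at most about $\sqrt N$ draws per step. (ii) A typical cached embedding is a full data pass old. Substituting it into a nonlinear top model biases the gradient, and the usual remedy is a small step size. This raises the question of how much alignment is actually worth.

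We answer it up to logarithmic factors, in the model of Section 3. Our contributions are as follows:

- We give an algorithm that needs no agreement on batches. For smooth modules (the class $\mathcal M_{K+1}$ below) and $\epsilon\le N^{-1/2}$, it matches the optimal aligned time up to a factor polynomial in $K$ and $\log(N/\epsilon)$. It uses at most two forward and two backward passes per sampled example.
- For fixed $K$ and arbitrary party speeds, we prove matching lower bounds on both sides of this threshold. They hold for randomized algorithms with unlimited memory and communication, and with any dimension-independent number of local evaluations per sampled example.
- We determine the optimal time when only the losses are Lipschitz and smooth. We also show that, to keep alignment free at $\epsilon=N^{-1/2}$, the number of bounded derivatives of the top model must grow linearly with $K$.

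## 2 Related Work

**Alignment and caching in VFL.** FedBCD (Liu et al., 2019) and CELU-VFL (Fu et al., 2022) perform local updates on shared batches. The closest work is VAFL (Chen et al., 2020), whose uncoordinated sampling model we follow. Under weaker smoothness assumptions than ours, it proves a nonconvex rate of order $\epsilon^{-4}$. Its bounded-delay theorem uses step size $O(1/D)$, where $D$ bounds the age of every cached embedding. With one example per update, $D$ is at least of order $N$. At $\epsilon=N^{-1/2}$, that guarantee requires order $N^2$ updates, whereas ours requires $\tilde O(N^{3/2})$ sampled examples. We know of no earlier lower bound that captures the cost of uncoordinated sampling.

Linear models with convex losses admit saddle-point formulations (Beznosikov et al., 2026), and variance reduction for bilinear saddle problems can sample the two directions separately (Palaniappan & Bach, 2016). That structure is unavailable for nonconvex networks.

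**Asynchronous variance reduction.** With aligned examples, SPIDER (Fang et al., 2018) uses $O(\min\{\sqrt N,1/\epsilon\}\epsilon^{-2})$ gradients. This is optimal under mean-squared smoothness (Fang et al., 2018; Zhou & Gu, 2019; Arjevani et al., 2023), and we do not claim the aligned rate as new. Tyurin et al. (2024), Tovmasyan et al. (2026) and Jiang et al. (2026) treat unequal speeds or delays. Their workers return complete gradients of individual examples, so alignment does not arise.

**Techniques.** We borrow the binary-tree gradient estimator from Asi et al. (2021) and Arora et al. (2023). Randomized telescoping appears in Rhee & Glynn (2015), and products of differences are the basis of multi-index Monte Carlo (Haji-Ali et al., 2016; Crisan et al., 2018). We apply these ideas to the ages of cached embeddings, where the iterates themselves depend on the cache. Our hard instances adapt the chains of Carmon et al. (2020), the noise cutoff of Arjevani et al. (2023), the biased-coin argument used by Agarwal et al. (2012), and XOR secret sharing.

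## 3 Background

Party $k\in\{1,\dots,K\}$ holds parameters $\theta_k$, and its bottom model produces the embedding $h_{k,i}(\theta_k)$ for example $i$. The known function $\phi_i$ is the top model followed by the loss. With $\Theta=(\theta_1,\dots,\theta_K)$, the objective is

$$F(\Theta)=\frac1N\sum_{i=1}^Nf_i(\Theta),\qquad f_i(\Theta)=\phi_i\big(h_{1,i}(\theta_1),\dots,h_{K,i}(\theta_K)\big).\tag{1}$$

Trainable top parameters are covered by appending them to $\theta_1$ and to its embedding. Embeddings always carry example identifiers. By *alignment* we mean agreement on which examples to process.

**Problem classes.** Derivatives are measured in Euclidean operator norms. Both classes below require $F(0)-\inf F\le1$ and allow all dimensions.

- *Smooth losses, $\mathcal L$.* All modules are continuously differentiable. Each $f_i$ is 1-Lipschitz and has a 2-Lipschitz gradient.
- *Smooth modules, $\mathcal M_p$, for $p\ge2$.* Each $h_{k,i}$ is 1-Lipschitz and has a 1-Lipschitz Jacobian. Each $\phi_i$ is $C^p$, and its derivatives of orders $1,\dots,p$ have norm at most 1 on a product of convex sets containing the ranges of the bottom models.

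The chain rule gives $\mathcal M_p\subseteq\mathcal L$. Other constant bounds reduce to these by rescaling.

**Access models.** Party $k$ has an independent Poisson clock of known rate $\lambda_k>0$, representing the combined speed of its workers. At each tick it *visits* one example $i$. During the visit it may evaluate $h_{k,i}$ and its Jacobian at up to $Q$ adaptively chosen points. Here $Q$ is any finite number that does not depend on the dimensions. Memory, communication and all other computation are free.

In the *coordinated* model, the algorithm chooses the example for each visit. In the *uncoordinated* model, the examples are independent and uniform. For a class $\mathcal C$, let $T_{\rm co}(\mathcal C)$ and $T_{\rm unc}(\mathcal C)$ be the corresponding optimal times. Each is the infimum of the deadlines by which some algorithm, on every instance in $\mathcal C$, outputs $\hat\Theta$ with $\|\nabla F(\hat\Theta)\|\le\epsilon$ with probability at least $2/3$.

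**Overlap time.** Let $0<\epsilon\le1$ and $\lambda_{\min}=\min_k\lambda_k$. For $0<s\le N$, define

$$n=\min\{N,\epsilon^{-2}\},\qquad t(s)=\min\Big\{t:\ N\prod_{k=1}^K\min\{1,\lambda_kt/N\}\ge s\Big\}.\tag{2}$$

Roughly, $t(s)$ is the time until $s$ examples have been visited by all parties. When every $\lambda_k=1$, it equals $N^{1-1/K}s^{1/K}$. The slowest party's factor in (2) is linear until time $N/\lambda_{\min}$, so

$$t(N)=N/\lambda_{\min},\qquad t(s)\le t(\alpha s)\le\alpha\,t(s)\quad(1\le\alpha\le N/s).\tag{3}$$

The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\log(N/\epsilon)$ and constants depending on $K$.

## 4 Method

### 4.1 Overview

Changing one party's parameters at a time splits a gradient difference into $K^2$ terms. Each term singles out at most two parties: the one whose gradient is wanted and the one that moved. By the birthday paradox, two parties find a common example after only about $\sqrt N$ visits.

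The remaining parties enter the term only through their embeddings, which we take from the cache. We replace each such embedding by a random signed combination of point masses whose mean is the point mass at the correct value. Applying the top model to these combinations gives an unbiased result even though the top model is nonlinear.

### 4.2 System Level Design

**Windows.** Set

$$\Lambda=\lceil\log_2(2KN/\epsilon^2)\rceil,\qquad \eta=\frac{\epsilon}{K^{3/2}\sqrt\Lambda},\qquad \bar\kappa=6K\Lambda.$$

Let $q=2^H$ be the largest power of two not exceeding $\sqrt n$. Training has $E=\lceil1/(q\eta\epsilon)\rceil$ epochs. Within an epoch, the iterates are $\Theta_m=(\theta_{k,m})_k$ for $m=0,\dots,q-1$.

For $m\ge1$, let $2^{j(m)}$ be the largest power of two dividing $m$, and put

$$m^-=m-2^{j(m)},\qquad \rho_m=2^{j(m)}/q,\qquad \mathcal P(m)=\{m,m^-,(m^-)^-,\dots\}\setminus\{0\}.$$

Also put $\rho_0=1$ and $\mathcal P(0)=\emptyset$. Then

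$$|\mathcal P(m)|\le H\le\Lambda,\qquad\sum_{a\in\mathcal P(m)}\rho_a\le1,\qquad\sum_{m=1}^{q-1}\rho_m=H/2.\tag{4}$$

Step $m$ occupies a time window of fixed length $\rho_m(\bar\kappa+1)\Lambda\,t(n)$. Write $Z_{k,i,m}=h_{k,i}(\theta_{k,m})$. A visit by party $k$ to example $i$ in this window computes $Z_{k,i,m}$ and, if $m\ge1$, also $Z_{k,i,m^-}$.

**Colors.** Each visit receives a uniform color in $\{0,\dots,\bar\kappa\}$. Color 0 serves the current step, and positive colors fill the cache. Define

$$\pi_k=(1-e^{-\Lambda})\min\{1,\lambda_kt(n)/N\}.$$

Since $1-e^{-\Lambda x}\ge(1-e^{-\Lambda})x$ on $[0,1]$, party $k$ visits example $i$ with color $\kappa$ in window $m$ with probability at least $\rho_m\pi_k$. It uploads the first such visit with a probability chosen so that the upload indicator $\chi^\kappa_{k,i,m}$ has mean exactly $\rho_m\pi_k$. By Poisson splitting, all these indicators are independent.

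### 4.3 Algorithm Level Design

**Debiased cache.** Let $[z]$ denote the point mass at $z$. For party $o$, example $i$ and color $\kappa\ge1$, define the signed measure

$$\mu^\kappa_{o,i,m}=\frac{\chi^\kappa_{o,i,0}}{\pi_o}[Z_{o,i,0}]+\sum_{a\in\mathcal P(m)}\frac{\chi^\kappa_{o,i,a}}{\rho_a\pi_o}\big([Z_{o,i,a}]-[Z_{o,i,a^-}]\big).\tag{5}$$

It involves only uploaded embeddings. For fixed iterates, its mean telescopes to $[Z_{o,i,m}]$.

**Gradient estimate.** At the start of an epoch, set

$$g_0=\frac1N\sum_i\Big(\prod_k\frac{\chi^0_{k,i,0}}{\pi_k}\Big)\nabla f_i(\Theta_0).\tag{6}$$

Now fix $m\ge1$ and an example $i$. Let $\Theta^{(l)}$ agree with $\Theta_m$ on blocks $1,\dots,l$ and with $\Theta_{m^-}$ on the rest. Regard

$$\nabla_kf_i(\Theta^{(l)})-\nabla_kf_i(\Theta^{(l-1)})$$

as a function $\Psi_{k,l}$ of the embeddings of the parties $o\notin\{k,l\}$. This function is determined by the evaluations of parties $k$ and $l$ in window $m$.

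Let $\kappa$ be the lowest positive color not yet *retired* for example $i$. Put $\mu_o=\mu^\kappa_{o,i,m}$ for $o<l$ and $\mu_o=\mu^\kappa_{o,i,m^-}$ for $o>l$. Define

$$Y_{k,i}=\sum_{l=1}^K\Big(\prod_{u\in\{k,l\}}\frac{\chi^0_{u,i,m}}{\rho_m\pi_u}\Big)\int\Psi_{k,l}\;d\!\!\bigotimes_{o\notin\{k,l\}}\!\!\mu_o,\qquad g_m=g_{m^-}+\frac1N\sum_i(Y_{k,i})_{k=1}^K.\tag{7}$$

When $k=l$, the product has one factor. Each integral is a finite sum.

**Retiring colors.** Once cache entries have influenced an iterate, reusing them could introduce bias. We therefore retire color $\kappa$ for example $i$ whenever $\chi^0_{k,i,m}=1$ for some $k$. If there is no such $k$, all $Y_{k,i}$ vanish and the cache is not read. With high probability, each example is read only $O(K\Lambda)$ times per epoch, so $\bar\kappa$ colors suffice.

> **Algorithm 1** VFL without batch alignment
>
> Start at $\Theta=0$. In each of $E$ epochs, clear the cache and restore all colors. Then, for $m=0,\dots,q-1$:
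>
> 1. **Passive parties** process their own examples during window $m$ and upload embeddings as in Section 4.2.
> 2. **The active party** evaluates the top-model terms in (6) or (7) and retires the colors it read. It returns at most two embedding gradients per color-0 upload. If it needs a color beyond $\bar\kappa$, it aborts.
> 3. **Passive parties** backpropagate, form their blocks of $g_m$, and share the block norms. They set $\Theta_{m+1}=\Theta_m-\eta g_m/\|g_m\|$, with no move if $g_m=0$.
>
> The next epoch starts at $\Theta_q$. Output one of the $Eq$ iterates $\Theta_m$, $m<q$, uniformly at random.

Only embeddings are cached across windows. Backward passes use Jacobians from the current window.

### 4.4 Convergence Analysis

**Theorem 1.** *For every $K\ge2$, $0<\epsilon\le1$ and instance in $\mathcal M_{K+1}$, Algorithm 1 with parameter $\epsilon/176$ outputs a point with $\|\nabla F\|\le\epsilon$ with probability at least $2/3$. Its running time in the uncoordinated model is*

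$$O\Big(K^{5/2}\Lambda^{7/2}\,\frac{t(n)}{\sqrt n\,\epsilon^2}\Big),$$

*where the implied constant is absolute.*

The proof is in Appendix A. If the exchange at the end of a window takes time $\tau$, pausing for it adds $\tilde O(\tau\epsilon^{-2})$.

## 5 Optimality

In this section, $c$ and $C_0$ are positive constants depending only on $K\ge2$, and we assume $n\ge C_0$. The lower bounds are proved in Appendix B and the remaining upper bounds at the end of Appendix A.

### 5.1 Overall Results

**Theorem 2.** *For all speeds $\lambda_1,\dots,\lambda_K$,*

$$T_{\rm unc}(\mathcal M_{K+1})=\tilde\Theta\Big(\frac{t(n)}{\sqrt n\,\epsilon^2}\Big),\qquad T_{\rm co}(\mathcal M_{K+1})=\Theta_K\Big(\frac{\sqrt n}{\lambda_{\min}\epsilon^2}\Big).$$

*Neither lower bound loses a logarithmic factor.*

The price of dropping alignment is thus $\tilde\Theta(\lambda_{\min}t(n)/n)$. By (3), it is polylogarithmic whenever $\epsilon\le N^{-1/2}$, whatever the speeds. At coarser accuracy and equal speeds, it is $\tilde\Theta((N\epsilon^2)^{1-1/K})$. Spare workers can also replace alignment: if every other party is at least $N/n$ times faster than the slowest, then $t(n)=n/\lambda_{\min}$.

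### 5.2 Sensitivity to Smoothness

**Theorem 3.** *For all speeds:*

*(a) With $t^\star=\max_{1\le s\le n}t(s)/\sqrt s$, we have $T_{\rm unc}(\mathcal L)=\tilde\Theta(t^\star\epsilon^{-2})$.*

*(b) For every $p\ge2$, we have $T_{\rm unc}(\mathcal M_p)\ge c\,t(1)\,\epsilon^{-1-1/(2p-1)}$.*

Take unit speeds and $\epsilon=N^{-1/2}$. The aligned optimum is $N^{3/2}$, while part (b) gives the exponent $\frac32+\frac1{4p-2}-\frac1K$. Dropping alignment therefore has a polynomial cost when $p<(K+2)/4$ and a polylogarithmic cost when $p\ge K+1$.

Table 1: Optimal times at unit speeds, up to logarithms and constants depending on $K$.

| Sampling and class | $\epsilon\le N^{-1/2}$ | $\epsilon\ge N^{-1/2}$ |
|---|---|---|
| Coordinated, $\mathcal M_{K+1}$ or $\mathcal L$ | $\sqrt N\epsilon^{-2}$ | $\epsilon^{-3}$ |
| Uncoordinated, $\mathcal M_{K+1}$ | $\sqrt N\epsilon^{-2}$ | $N^{1-1/K}\epsilon^{-1-2/K}$ |
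| Uncoordinated, $\mathcal L$ | $N^{1-1/K}\epsilon^{-2}$ | $N^{1-1/K}\epsilon^{-2}$ |

## 6 Conclusion

For smooth modules and $\epsilon\le N^{-1/2}$, parties that sample independently can train as fast as perfectly coordinated parties, up to logarithms. At coarser accuracy or with less smoothness, alignment can give a polynomial advantage that no use of caches removes.

The algorithm assumes a shared clock and known speeds, and the optimality results do not charge for communication. The hard instances are high-dimensional. The exact smoothness order needed, between $(K+2)/4$ and $K+1$, remains open.

## A Convergence Analysis

Let $d=q\eta$ and $\Pi=\prod_k\pi_k$. The parameter choices give

$$Kd\le1,\qquad K^3d^2\le n\epsilon^2/\Lambda,\qquad N\Pi=(1-e^{-\Lambda})^Kn\ge n/2.\tag{8}$$

Every step has length at most $\eta$. Hence, for $a\ge1$,

$$\|Z_{k,i,a}-Z_{k,i,a^-}\|\le\|\Theta_a-\Theta_{a^-}\|\le\rho_ad.\tag{9}$$

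*Proof of Theorem 1.* We first analyze the algorithm with parameter $\epsilon$.

**Step 1: remove the limit on colors.** Introduce independent indicators with the same means for all colors $\kappa>\bar\kappa$. Consider the ideal algorithm that uses them in (5) and never aborts.

The number of colors retired for one example in one epoch is a sum of independent indicators. By (4), its mean is at most $KH/2$. Such a sum $X$ satisfies the Chernoff bound $\Pr[X\ge x]\le2^{-x}$ for $x\ge6\,\mathbb EX$. The real and ideal algorithms therefore differ with probability at most

$$NE\,2^{-\bar\kappa}\le2\sqrt{K\Lambda}\,2^{\Lambda-6K\Lambda}<0.01,$$

where we used $E\le4K^{3/2}\sqrt\Lambda/(\sqrt n\,\epsilon^2)$. From now on we study the ideal algorithm.

**Step 2: show that the increments are unbiased.** Fix an epoch. For each pair $(i,\kappa)$ with $\kappa\ge1$, call $(\chi^\kappa_{k,i,a})_{k,a}$ its *array*. Let $\mathscr H_m$ be generated by earlier epochs, the color-0 indicators of windows before $m$, and the arrays retired before step $m$. The iterates $\Theta_0,\dots,\Theta_m$ are $\mathscr H_m$-measurable, and $g_m$ is $\mathscr H_{m+1}$-measurable.

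Which arrays are retired depends only on color-0 indicators. Given $\mathscr H_m$, the unretired arrays and the color-0 indicators of window $m$ therefore keep their original product law. It follows that the vectors $(Y_{k,i})_k$ are conditionally independent across $i$.

Within a term of (7), the measures $\mu_o$ are conditionally independent of one another and of the leading factor. Each has the correct point mass as its mean, and the leading factor has mean one. Summing over $l$ gives

$$\mathbb E[Y_{k,i}\mid\mathscr H_m]=\nabla_kf_i(\Theta_m)-\nabla_kf_i(\Theta_{m^-}).\tag{10}$$

**Step 3: bound their second moments.** We claim that $\Psi_{k,l}$, and each of its mixed derivatives taken at most once in every argument, has norm at most $2\rho_md$.

If $l\ne k$, then $\Psi_{k,l}$ is a transposed Jacobian of norm at most one, applied to a difference of $\partial_k\phi_i$ in argument $l$. The claim follows from (9) and the bounds on $\phi_i$ through order $K$. If $l=k$, let $J$ and $J^-$ be party $k$'s Jacobians at the two iterates. Then

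$$\Psi_{k,k}=(J-J^-)^\top\partial_k\phi_i(Z_{k,i,m},\cdot)+(J^-)^\top\big[\partial_k\phi_i(Z_{k,i,m},\cdot)-\partial_k\phi_i(Z_{k,i,m^-},\cdot)\big].$$

Here $\|J-J^-\|\le\rho_md$, and the claim follows from the bounds through order $K+1$.

Expand the product of the measures (5). Each summand is a weighted mixed difference of $\Psi_{k,l}$, that is, an integral of a mixed derivative over a product of segments. By (9), a difference indexed by $a$ contributes a factor at most $\rho_ad$, which cancels the $1/\rho_a$ in its weight. Thus

$$\Big\|\int\Psi_{k,l}\,d\bigotimes_o\mu_o\Big\|\le2\rho_md\prod_{o\notin\{k,l\}}\frac{\chi^\kappa_{o,i,0}+dX_o}{\pi_o},\qquad X_o=\sum_{a\in\mathcal P(m)}\chi^\kappa_{o,i,a}.$$

By (4), conditionally on $\mathscr H_m$ we have $\mathbb EX_o\le\pi_o$ and $\mathbb EX_o^2\le2\pi_o$. Each factor in the product therefore has second moment at most $(1+4d)/\pi_o$. The leading factor in (7) has second moment at most $\rho_m^{-2}\prod_{u\in\{k,l\}}\pi_u^{-1}$.

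By independence and $Kd\le1$, each term of (7) has second moment at most $4e^4d^2/\Pi$. There are $K$ terms in each of $K$ blocks, so

$$\mathbb E\big[\|(Y_{k,i})_k\|^2\mid\mathscr H_m\big]\le4e^4K^3d^2/\Pi.\tag{11}$$

**Step 4: bound the gradient error.** The estimate (6) is conditionally unbiased, with variance at most $(1/\Pi-1)/N$. If $n=\epsilon^{-2}$, this is at most $2\epsilon^2$ by (8). If $n=N$, it is at most $2Ke^{-\Lambda}\le\epsilon^2$.

Let $e_m=g_m-\nabla F(\Theta_m)$. It equals $e_0$ plus the errors of the increments indexed by $\mathcal P(m)$. These are martingale differences by (10), so their second moments add. Independence across examples, (8) and (11) give

$$\mathbb E\|e_m\|^2\le2\epsilon^2+H\,\frac{4e^4K^3d^2}{N\Pi}\le(2+8e^4)\epsilon^2\le(21\epsilon)^2.$$

**Step 5: sum the descent inequalities.** Since $\nabla F$ is 2-Lipschitz,

$$F(\Theta_{m+1})\le F(\Theta_m)-\eta\|\nabla F(\Theta_m)\|+2\eta\|e_m\|+\eta^2.$$

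Summing over all $Eq\ge1/(\eta\epsilon)$ steps gives $\mathbb E\|\nabla F(\hat\Theta)\|\le\epsilon+42\epsilon+\eta\le44\epsilon$. By Markov's inequality and Step 1, the real algorithm has gradient norm at most $176\epsilon$ with probability at least $0.74$.

Its running time is $E(1+H/2)(\bar\kappa+1)\Lambda\,t(n)$, which has the stated order. By (3), replacing $\epsilon$ by $\epsilon/176$ changes this bound by an absolute constant. □

**Upper bound in Theorem 3(a).** Keep the epochs and normalized steps, but use no colors or cache. Give window 0 length $\Lambda t(n)$, and give window $m\ge1$ length $\Lambda t(4^{j(m)})$. Let $p_m$ be the probability that a given example is visited by all parties in window $m$. Then $p_0\ge\Pi$, and $Np_m\ge4^{j(m)}/2$ for $m\ge1$.

Estimate $\nabla F(\Theta_0)$ and each difference $\nabla F(\Theta_m)-\nabla F(\Theta_{m^-})$ by summing over these examples with weight $1/(Np_m)$. The estimates are conditionally unbiased. The first has variance at most $2\epsilon^2$, as in Step 4. Each increment has variance at most $(2\cdot2^{j(m)}\eta)^2/(Np_m)\le8\eta^2$. Hence $\mathbb E\|e_m\|^2\le10\epsilon^2$, and Step 5 applies. An epoch takes time at most $\Lambda t^\star(\sqrt n+qH/2)$, for a total of $\tilde O(t^\star\epsilon^{-2})$. □

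**Coordinated upper bound.** For components with $O(1)$ smoothness, gradient variance and initial gap, SPIDER attains $\mathbb E\|\nabla F\|=O(\epsilon)$ using either $O(\epsilon^{-3})$ or $O(N+\sqrt N\epsilon^{-2})$ component gradients (Fang et al., 2018). The smaller count is $O(\sqrt n\,\epsilon^{-2})$. One component gradient needs one visit per party, which takes expected time at most $K/\lambda_{\min}$. Markov's inequality gives the bound in Theorem 2, even for $\mathcal L$. □

## B Lower Bounds

All our lower bounds come from one construction.

**Proposition 4.** *There are $c,C_0>0$, depending only on $K$, with the following property. Let $p\ge1$ be an integer, let $C_0\le s\le n$, and put $\delta=(\sqrt s\,\epsilon)^{1/(2p-1)}\le1$.*

*(a) $T_{\rm unc}(\mathcal C)\ge c\,t(s)/(\epsilon\delta)$, where $\mathcal C=\mathcal L$ if $p=1$ and $\mathcal C=\mathcal M_p$ otherwise.*

*(b) $T_{\rm co}(\mathcal M_{K+1})\ge c\sqrt s/(\lambda_{\min}\epsilon^2)$.*

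**Deducing the theorems.** Part (b) with $s=n$ gives the coordinated lower bound in Theorem 2. Since $T_{\rm unc}\ge T_{\rm co}$ and $t(N)=N/\lambda_{\min}$, it also gives the uncoordinated bound when $n=N$. When $n=\epsilon^{-2}$, use (a) with $p=K+1$ and $s=n$, so that $\delta=1$.

Theorem 3(a) follows from (a) with $p=1$. Values $s<C_0$ change the maximum defining $t^\star$ by at most a constant factor. Theorem 3(b) follows from (a) with $s=C_0$.

*Proof of Proposition 4.* For (a), let $S$ be the set of all parties. For (b), let $S$ consist of one slowest party and take $p=1$.

Below, $C$ denotes constants depending only on $K$. We choose large constants $B_1$, $B$, $A$ and $C_0$, in that order and depending only on $K$. A dimension $r$ is chosen last. Set

$$b=\frac A{\sqrt s},\qquad G=\Big\lfloor\frac1{6Kb\delta^{2p}}\Big\rfloor,\qquad n_0=\Big\lfloor\frac1{4b^2}\Big\rfloor.$$

We have $b\delta^{2p}=A\epsilon\delta$ and $\epsilon\le C_0^{-1/2}$. For large $C_0$, therefore,

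$$b\le\tfrac12,\qquad G\ge\frac1{12KA\epsilon\delta},\qquad b\sqrt G\le\delta^{-p},\qquad \frac s{8A^2}\le n_0\le s.\tag{12}$$

**Step 1: hide a sequence of directions.** Draw $v_1,\dots,v_G$ independently and uniformly from $\{\pm r^{-1/2}\}^r$. For each example $i$, obtain $\xi_{i,m}$ by flipping each coordinate of $v_m$ independently with probability $(1-b)/2$. Thus $\mathbb E[\xi_{i,m}\mid v_m]=bv_m$.

Draw shares $\sigma_{k,i,m}\in\{\pm1\}^r$, $k\in S$, uniformly subject to their coordinatewise product being $\sqrt r\,\xi_{i,m}$. Any proper subset of these shares is uniform and independent of $\xi_{i,m}$.

**Step 2: define the losses.** Fix a smooth nonincreasing function $\psi$ equal to 1 on $(-\infty,1/4]$ and to 0 on $[1/2,\infty)$. Fix a smooth $\varrho$ with $\varrho(x)=x$ on $[0,2]$, $\varrho=3$ on $[4,\infty)$ and $0\le\varrho'\le1$. On $\mathbb R^r$, define

$$U(y)=\int_0^{\|y\|}\varrho(x)\,dx,\qquad\varsigma=\nabla U.$$

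Then $\|\varsigma\|\le3$, $\|D\varsigma\|\le1$ and $\|D^2\varsigma\|\le C$.

For $k\in S$, write $\theta_k=\delta(y_{k,1},\dots,y_{k,G})$ with $y_{k,m}\in\mathbb R^r$. Put $a_{k,0}=1$ and

$$a_{k,m}=\psi(\|y_{k,m}-v_m\|),\qquad c_{k,m}=a_{k,m-1}\,\psi\Big(\sum_{j\ge m}a_{k,j}^2\Big),$$

$$\Gamma_m=\prod_{k\in S}a_{k,m}^2,\qquad\Omega_m=\prod_{k\in S}c_{k,m}^2,\qquad w_m=\sum_{k\in S}\varsigma(y_{k,m}).$$

Define a chain $\Phi$ and, for vectors $\zeta=(\zeta_m)_m$, a noise term $\mathcal N_\zeta$:

$$\Phi=\sum_{m=1}^G\Big[\sum_{k\in S}U(y_{k,m})-\Gamma_{m-1}\big(3|S|+\langle v_m,w_m\rangle\big)\Big],\qquad\mathcal N_\zeta=\sum_{m=1}^G\Omega_m\langle\zeta_m,w_m\rangle.$$

With $\zeta_{i,m}=\xi_{i,m}-bv_m$, the loss of example $i$ is

$$f_i=\frac{\delta^{2p}}B\big(b\Phi-\mathcal N_{\zeta_i}\big).\tag{13}$$

**Step 3: bound the derivatives.** Fix $k$ and drop it from the notation. The coordinates of $y\mapsto(a_m)_m$ depend on disjoint blocks, so this map has first and second derivatives of norm at most $C$.

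Let $\tau_m=\sum_{j\ge m}a_j^2$. The set $I=\{m:\tau_m\le1/2\}$ is a final segment of $\{1,\dots,G\}$, and $c_m$ vanishes near the current point for $m\notin I$. Moreover, $\sum_{m\in I}a_{m-1}^2\le3/2$. For $m\in I$ and a unit vector $u$,

$$|D\tau_m[u]|\le2\|Da[u]\|,\qquad|D^2\tau_m[u,u]|\le2\|Da[u]\|^2+2\|D^2a[u,u]\|.$$

By the product rule, the vector $c_k=(c_{k,m})_m$ has norm at most 2, and its first two derivatives have norm at most $C$.

For any sequences $\omega,c_k,c_k'$, the Cauchy–Schwarz inequality gives

$$\Big|\sum_m\omega_m\prod_{k\in S}c_{k,m}c'_{k,m}\Big|\le\|\omega\|_\infty\prod_{k\in S}\|c_k\|\|c_k'\|.$$

Apply this to each term produced by differentiating $\mathcal N_\zeta$. Its value, gradient and Hessian in $y$ are then bounded by $C\max_m\|\zeta_m\|$.

Each block of $y$ occurs in at most two summands of $\Phi$, so $\|\nabla\Phi\|\le C\sqrt G$ and $\|\nabla^2\Phi\|\le C$. By (12), for large $B$ every $f_i$ has gradient and Hessian of norm at most 1 in $\Theta$.

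**Step 4: split the losses into modules.** Let $\mathbf e(\sigma)$ be the standard basis vector of $\mathbb R^{2^r}$ indexed by $\sigma$. For example $i$, let $z_k$ consist of $G$ groups, the $m$th being

$$\Big(\varsigma(y_{k,m}),\ \ a_{k,m-1},\ \ c_{k,m},\ \ (a_{k,m-1}^2-c_{k,m}^2)v_m,\ \ c_{k,m}\mathbf e(\sigma_{k,i,m})\Big).\tag{14}$$

By Step 3, the first two derivatives of $z_k$ in $y_k$ have norm at most $C$. Write $x_k=(x_{k,m,\sigma})$ for the vector formed by the last components of all groups. The range of $z_k$ lies in the convex set where every group has norm at most 4 and $\|x_k\|\le2$.

We have $b\Phi-\mathcal N_{\zeta_i}=b\sum_{k,m}U(y_{k,m})-bR_1-R_2$, where

$$R_1=\sum_m\big[3|S|\Gamma_{m-1}+\langle(\Gamma_{m-1}-\Omega_m)v_m,w_m\rangle\big],\qquad R_2=\sum_m\Omega_m\langle\xi_{i,m},w_m\rangle.$$

Both are polynomials in $z=(z_k)_k$ of degree at most $2K+1$, with coefficients that do not depend on the hidden variables. Indeed,

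$$(\Gamma_{m-1}-\Omega_m)v_m=\sum_{k\in S}\Big(\prod_{l<k}c_{l,m}^2\prod_{l>k}a_{l,m-1}^2\Big)(a_{k,m-1}^2-c_{k,m}^2)v_m,$$

$$R_2=\sum_m\sum_{(\sigma_k)_{k\in S}}\Big(\prod_{k\in S}x_{k,m,\sigma_k}^2\Big)\Big\langle r^{-1/2}\bigodot_{k\in S}\sigma_k,\ w_m\Big\rangle,$$

where $l$ ranges over $S$ and $\odot$ is the coordinatewise product.

We bound their derivatives on the product of the convex sets above. The summands of $R_1$ use disjoint groups. Its gradient is therefore at most $C\sqrt G$, and its higher derivatives are at most $C$. In $R_2$, replace each square $x^2$ by $xx'$. The resulting multilinear form is bounded by $\max_m\|w_m\|\prod_k\|x_k\|\|x'_k\|$, so all derivatives of $R_2$ are at most $C$.

Now define the modules

$$h_{k,i}=\frac1{B_1}\Big(\delta^{2p}b\sum_mU(y_{k,m}),\ \delta^2z_k\Big),$$

$$\phi\big((\beta_k,z'_k)_k\big)=\frac1B\Big[B_1\sum_k\beta_k-\delta^{2p}(bR_1+R_2)(B_1z'/\delta^2)\Big].$$

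Their composition is (13). For large $B_1$, the bottom models have first and second derivatives of norm at most 1, by (12).

Suppose $p\ge2$. For $2\le j\le p$, the $j$th derivative of $\phi$ is at most $C\delta^{2p-2j}/B$. Its gradient is at most $C(1+\delta^{2p-2}b\sqrt G)/B\le2C/B$. For large $B$, the modules thus satisfy the conditions of $\mathcal M_p$. For $p=1$, Step 3 gives the conditions of $\mathcal L$. The initial gap is checked in Step 5.

For part (b), use the scalar $f_i$ as the slowest party's bottom model, set the other bottom models to zero, and let the top model return that scalar. These modules satisfy the conditions of $\mathcal M_{K+1}$. Their values and Jacobians can be computed from those of the $h_{k,i}$ above, so it suffices to prove the lower bound for the latter.

**Step 5: show that the last direction must be found.** Let $\bar\zeta_m=N^{-1}\sum_i\zeta_{i,m}$. Its squared norm is an average of $r$ independent, identically distributed variables with mean at most $1/N$. For large $r$, with probability at least $0.99$, every $\|\bar\zeta_m\|$ is at most $2/\sqrt N\le2b/A$. Assume this event holds. For large $A$, the value and gradient of $\mathcal N_{\bar\zeta}$ are then at most $b/8$.

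Since $\Phi(0)\le0$ and $\Phi\ge-6KG$, the initial gap is at most $\delta^{2p}(6KbG+b)/B\le1$. The instance therefore belongs to the required class.

Suppose $\Gamma_G<1$. Take the least $m$ with $\Gamma_m<1$ and a party $k$ with $a_{k,m}<1$. Writing $y=y_{k,m}$, we have $\Gamma_{m-1}=1$ and $\|y-v_m\|>1/4$. Then

$$\nabla_y\Phi=\varsigma(y)-D\varsigma(y)^\top v_m-\big(3|S|+\langle v_{m+1},w_{m+1}\rangle\big)\nabla_y\Gamma_m,$$

where the last term is absent if $m=G$. That term, including its sign, is a nonnegative multiple of $y-v_m$, and it vanishes when $\|y\|>2$.

If $\|y\|\le2$, the first two terms sum to $y-v_m$. Otherwise their sum has norm at least $2-1=1$. In both cases $\|\nabla\Phi\|\ge1/4$. Taking $A>8B$, we conclude that

$$\Gamma_G<1\quad\Longrightarrow\quad\|\nabla F\|\ge\frac{\delta^{2p-1}b}{8B}=\frac{A\epsilon}{8B}>\epsilon.\tag{15}$$

**Step 6: show that each direction needs $n_0$ common examples.** This step uses the unconditioned law of Step 1. Fix an algorithm and a deadline $T$, and consider a *censored* execution with phases $1,\dots,G$. A phase ends with the visit at which $n_0$ distinct examples have each been visited by every party of $S$ during that phase. In phase $m$, queries are answered as though $a_{k,j}\equiv0$ for all $k$ and all $j\ge m$.

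Under this rule, $c_{k,m}=a_{k,m-1}$ and $c_{k,j}=0$ for $j>m$. By (14), the answers through phase $m$ do not depend on $v_j$ for $j>m$. They depend on $v_m$ only through the shares $\sigma_{k,i,m}$ of visits made in phase $m$.

Generate these shares when they are first needed. For each example, all but the last share are uniform. The last is determined by $\xi_{i,m}$, which can be drawn at that moment. The algorithm's view through phase $m$ is thus a function of $n_0$ independent noisy copies of $v_m$ and of randomness independent of them and of $v_m$. This remains true when the algorithm chooses the examples.

Let $y\in\mathbb R^r$ be computed from this view. If $\|y-v_m\|\le1/2$, then $\langle y/\|y\|,v_m\rangle\ge\sqrt3/2$. Under the reference law in which the noisy copies are uniform, $y$ is independent of $v_m$. Hoeffding's inequality bounds the probability of this event under that law by $e^{-3r/8}$. The likelihood ratio of the true law has second moment $(1+b^2)^{rn_0}\le e^{r/4}$. By Cauchy–Schwarz,

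$$\Pr[\|y-v_m\|\le1/2]\le e^{-r/16}.\tag{16}$$

The same bound holds for every $v_j$ with $j>m$, by independence.

Choose $V$ so that at most $V$ visits occur by time $T$ with probability $0.99$. Apply (16) to every block of the first $VQ$ queries and of the output. Take $r$ large enough that the union bound is at most $0.01$. Outside these two exceptional events, no point chosen in phase $m$ has $\|y_{k,j}-v_j\|\le1/2$ for any $j\ge m$.

The censored functions then agree with the true ones in a neighborhood of every query. By induction, the two executions coincide until time $T$ or the end of phase $G$, whichever comes first. If phase $G$ has not ended by time $T$, the output has $\Gamma_G=0$.

**Step 7: count the time.** For (a), let $t_0=t(n_0/100)$. By (3) and (12), $t_0\ge t(s)/(800A^2)$. The expected number of examples visited by all parties within time $t_0$ is at most $n_0/100$. For (b), let $t_0=n_0/(100\lambda_{\min})$. The slowest party then makes $n_0/100$ visits in expectation within time $t_0$.

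In either case, the strong Markov property and Markov's inequality show that a phase lasts at most $t_0$ with probability at most $0.01$. To finish all phases by time $Gt_0/2$, at least half of them must be this short. That has probability at most $0.02$.

For any deadline $T\le Gt_0/2$, it follows that with probability at least $0.95$ the instance belongs to the class and, by (15), the output has gradient norm greater than $\epsilon$. Hence some fixed instance in the class makes the algorithm fail with probability at least $0.95$. The bound on $G$ in (12) gives both parts of the proposition. □
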